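\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sn}{\operatorname{sn}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\title[Fractal dimension of Toeplitz eigenvectors]{The fractal dimension of the eigenvectors of Gaussian Toeplitz matrices throughout the spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $T_n(t)$ be the $n\times n$ real symmetric or Hermitian Toeplitz matrix with independent Brownian motion entries, scaled by $n^{-1/2}$. We show that, at a fixed time and with high probability, all but $o(n)$ of its eigenvectors are fractal in the Fourier basis, and we find their dimension. An eigenvector with eigenvalue $\sqrt t\,E$ is carried by $n^{D(E)+o(1)}$ frequencies, where $D=2\xi(1-\xi)$ and $\xi(E)=F(E)-\frac12E\rho(E)$. Here $F$ and $\rho$ are the distribution function and the density of the limiting spectral law. The proof rests on the Gohberg--Semencul formula, a local law for two columns of the resolvent, and an exact averaging identity.
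\end{abstract}

\maketitle

\section{Introduction and main results}

For real $x$ let $\phi_x=n^{-1/2}(e^{-2\pi ijx/n})_{0\le j<n}$. The periodogram of a unit vector $v\in\mathbb C^n$ is the probability vector
\[
p_v(x)=|\langle\phi_x,v\rangle|^2,\qquad x=0,1,\ldots,n-1 .
\]
One says that $v$ has (information) dimension $D$ if almost all of this mass lies on frequencies with $p_v(x)=n^{-D+o(1)}$. The Fourier eigenvectors of a circulant matrix have dimension $0$, and the eigenvectors of a Gaussian Wigner matrix have dimension $1$.

Bose, Maurya and Saha \cite{BMS} studied linear eigenvalue statistics of the symmetric circulant matrix $SC_n(t)$ with Brownian entries; see \cite{KMS} for more general patterns. The eigenvalues of $SC_n(t)$ are Brownian motions. The upper left quarter of $SC_{2n}(t)$ is a Toeplitz matrix. Each of its eigenvalues is driven by an average of those Brownian motions, weighted by the squared Fourier coefficients of the eigenvector. So it is natural to ask how many frequencies take part in this average.

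The limiting spectral law of random Toeplitz matrices was found in \cite{BDJ} and \cite{HM}. For their linear statistics, see \cite{LSW}. Sen and Vir\'ag \cite{SV1} proved that the limit has a bounded density, and in \cite{SV2} they treated the top eigenvalue. In the bulk, Bogomolny \cite{Bog} and Bogomolny and Giraud \cite{BG2} found numerically that these matrices behave like a disordered system at the Anderson transition \cite{EM}. The spacings are close to the semi-Poisson law, whose compressibility is $1/2$, and the eigenvectors are fractal in Fourier space. Together with the conjecture of \cite{BG1} that compressibility and dimension add up to one, this suggests $D=1/2$.

In this article we determine the dimension at almost every energy. It equals $1/2$ at the centre of the spectrum, but it is not constant. We consider the following two matrices.

\vskip5pt
\noindent\textbf{Symmetric Toeplitz matrix:} $T_n(t)=n^{-1/2}(b_{|j-k|}(t))_{0\le j,k<n}$, where $b_0,b_1,\ldots$ are independent standard Brownian motions.

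\vskip5pt
\noindent\textbf{Hermitian Toeplitz matrix:} $T_n(t)=n^{-1/2}(b_{j-k}(t))_{0\le j,k<n}$ with $b_{-k}=\bar b_k$. Here $b_0$ is real, $b_1,b_2,\ldots$ are complex Brownian motions with $\E|b_k(t)|^2=t$, and all are independent.

\vskip5pt
Write $T_n=T_n(1)$. Both matrices have the same limiting spectral law, which is symmetric and has unbounded support \cite{BDJ}. Let $F$ be its distribution function and $\rho$ its density, and define
\begin{equation}\label{eq:D}
\xi(E)=F(E)-\tfrac12E\rho(E),\qquad D(E)=2\xi(E)\bigl(1-\xi(E)\bigr).
\end{equation}
We denote by $\xi(z)$ the Poisson extension of $\xi$ to $z=E+i\eta$, $\eta>0$.

Our first result is a local law for the first and last columns of the resolvent. Let $G=(G[j,k])=(T_N-z)^{-1}$, let $g=G[0,0]$, and define the $\mathbb C^2$-valued polynomial
\[
Y(\omega)=g^{-1/2}\Bigl(\sum_jG[j,0]\,\omega^j,\ \sum_jG[j,N-1]\,\omega^{j+1}\Bigr)^{\mathsf T}.
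\]
Put $\omega_x=e^{2\pi ix/N}$. We call $\zeta=\omega_{x+iL}$ the point at height $L$ above $x$, and set
\[
P_\zeta(u)=\frac{1-|\zeta|^2}{N|1-\bar\zeta\omega_u|^2},\qquad
\mathcal N(\zeta)=\eta\int_0^NP_\zeta(u)\,Y(\omega_u)Y(\omega_u)^*\,du .
\]

\begin{theorem}\label{thm:local}
Suppose $T_N$ is Hermitian. Then for all $E_0,\delta>0$,
\[
\lim_{\eta\to0}\ \limsup_{N\to\infty}\ \sup_{|E|\le E_0}\ \sup_\zeta\
\E\bigl\|\mathcal N(\zeta)-\sin(\pi\xi(z))\,I_2\bigr\|=0,
\]
where $\zeta$ ranges over the points at height at least $\eta^{-1-\delta}$.
\end{theorem}

The next theorem gives the growth exponent of the resolvent at a fixed energy.

\begin{theorem}\label{thm:res}
Let $T_n$ be symmetric or Hermitian. Suppose $\xi(E+i\eta)\to\xi(E)$ as $\eta\to0$, which holds for almost every $E$ and for $E=0$. Let $x$ be uniform on $\{0,\ldots,n-1\}$ and independent of $T_n$. Then for $0<a\le1$, in probability,
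\[
\frac{\log\|(T_n-E-in^{-a})^{-1}\phi_x\|^2}{\log n}\to aD(E),\qquad
\frac{\log\|(T_n-E)^{-1}\phi_x\|^2}{\log n}\to D(E).
\]
\end{theorem}

Our main result describes the eigenvectors.

\begin{theorem}\label{thm:main}
Let $T_n(t)$ be symmetric or Hermitian, with $t>0$ fixed. Let $\lambda_k$ be its eigenvalues, $p_k$ the periodograms of the unit eigenvectors, and $D_k=D(\lambda_k/\sqrt t)$. Then for every $\varepsilon>0$, as $n\to\infty$,
\begin{equation}\label{eq:main}
\E\,\frac1n\sum_{k}\sum_{x}p_k(x)\,\mathbf 1\bigl\{n^{-D_k-\varepsilon}\le p_k(x)\le n^{-D_k+\varepsilon}\bigr\}\to1 .
\end{equation}
Moreover, the entropies $S_k=-\sum_xp_k(x)\log p_k(x)$ satisfy
\[
\E\,\frac1n\sum_k\Bigl|\frac{S_k}{\log n}-D_k\Bigr|\to0 .
\]
\end{theorem}

\begin{remark}
Lemma \ref{lem:xi} shows that $0<D\le\frac12$ almost everywhere. So a typical eigenvector is neither localized nor spread over more than $n^{1/2+o(1)}$ frequencies. Since $\rho$ is bounded, $D(E)=\frac12-O(E^2)$ near $0$. Since $D$ is even and $\int_{-\infty}^0\xi=\frac32\int_{-\infty}^0|E|\rho(E)\,dE$, the function $D$ is integrable. Hence the value $1/2$ cannot persist through the spectrum.
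\end{remark}

\begin{remark}
The proofs use that the entries are Gaussian. Theorem \ref{thm:main} allows $o(n)$ exceptional eigenvectors. It does not determine the other R\'enyi dimensions or the spacing distribution.
\end{remark}

The rest of the article is organized as follows. In Section \ref{sec:local} we prove Theorem \ref{thm:local}. We find a good scale by applying the pigeonhole principle to a monotone quantity, as is done in stochastic homogenization \cite{AKM}. The function $\xi$ enters there through the Markov--Krein correspondence \cite{Ker}. In Section \ref{sec:res} we prove Theorem \ref{thm:res}. The key fact is that an off-diagonal entry of the resolvent is a ratio of two Hermitian Toeplitz determinants. We average both over Cauchy variables, as in Lloyd's model \cite{Llo}, but continue them into different complex domains. In Section \ref{sec:main} we deduce Theorem \ref{thm:main} by spectral averaging, which was applied to Toeplitz matrices in \cite{SV1}.

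\section{Proof of Theorem \ref{thm:local}}\label{sec:local}

We first fix some notation. Throughout, $z=E+i\eta$ with $|E|\le E_0$ and $\eta\le1$, and $\Lambda=\log(1/\eta)$. Constants $c,C>0$ may depend on $E_0$ and on the small parameter $\delta$. Limits are taken as $\eta\to0$, uniformly in $E$. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms, and we omit integer parts.

Let $d_u$, $u\in\frac12\mathbb Z/n\mathbb Z$, be independent $N(0,\frac12)$ variables. A covariance computation shows that $\sum_ud_u\phi_u\phi_u^*$ has the law of the Hermitian $T_n$. This is the usual splitting into a circulant and a skew-circulant matrix (see \cite{BV}). In the basis $(\phi_x)_{x\in\mathbb Z/n\mathbb Z}$, with suitable phases, the matrix becomes
\begin{equation}\label{eq:lattice}
H=\diag(d_x)+A,\qquad A=R^{\mathsf T}\diag(d_u)R,\qquad R_{ux}=\frac1{n\sin(\pi(u-x)/n)} .
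\end{equation}
Here $x$ runs over the integers, $u$ over $\mathbb Z+\frac12$, and $R$ is orthogonal.

In the symmetric case we may give $b_0(1)$ variance $2$, because the original law has density at most $\sqrt2$ with respect to the new one. The same sum then represents $T_n$ if $d_{-u}=d_u$ and $d_0,d_{n/2}$ have variance $1$. The matrix commutes with the reversal of coordinates. On each of the two eigenspaces of the reversal it has the form \eqref{eq:lattice}, with indices in $[0,n/2]$, independent $d$'s, and the orthogonal matrix
\[
R_{ux}=\frac1{n\sin(\pi(u-x)/n)}\pm\frac1{n\sin(\pi(u+x)/n)} .
\]
Rows and columns indexed by $0$ or $n/2$ are absent or divided by $\sqrt2$.

For an interval $B$ of integers, define $H^B$ by \eqref{eq:lattice} with $x\in B$, $u\in B+\frac12$ and $R_{ux}=1/(\pi(u-x))$. Disjoint intervals give independent matrices. We call all of these \emph{lattice matrices}. They satisfy $\|R\|\le1$ and $|R_{ux}|\le C/|u-x|$, where distances are measured on the circle in the Hermitian case. We write $G_{xy}$ for the entries of $(H-z)^{-1}$ and $\delta_x$ for the basis vectors.

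The following facts are the estimates of Wegner and Minami, and Boole's identity.

\begin{result}\label{res:wegner}(See \cite{AW}.)
Let $H=\diag(d_x)+A$, where $A$ is a fixed Hermitian matrix and the $d_x$ are independent, with densities bounded by $\kappa_x$.
\begin{enumerate}
\item[(i)] For every interval $J$, the integral of $\langle\delta_x,\mathbf 1_J(H)\delta_x\rangle$ over $d_x\in\mathbb R$ is at most $|J|$. Hence $\E\Im G_{xx}\le\pi\kappa_x$ and $\E\Tr\mathbf 1_J(H)\le|J|\sum_x\kappa_x$.
\item[(ii)] If $A$ is real and $x\ne y$, the expectation over $d_x,d_y$ of $\Im G_{xx}\Im G_{yy}-(\Im G_{xy})^2$ is at most $\pi^2\kappa_x\kappa_y$.
\item[(iii)] For $m_k\ge0$ and real $\tau_k$, the set $\{\tau:|\sum_km_k/(\tau_k+\tau)|>\lambda\}$ has measure $2\sum_km_k/\lambda$.
\end{enumerate}
\end{result}

\begin{lemma}\label{lem:apriori}
Let $\eta\ge0$.

\emph{(a)} If $A$ is any Hermitian matrix independent of the $d_x$, and $\chi\ge0$ is diagonal, then $\E\|\chi^{1/2}G\chi^{1/2}\|^{1/2}\le C(\Tr\chi)^{1/2}$.

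\emph{(b)} For a lattice matrix write $G_{xx}=1/(d_x-\Sigma_x)$. Then $\E|\Sigma_x|^{1/2}\le C$. Consequently $\log|G_{xx}|$ is tight, and $\E\Im G_{xx}\ge c$ if $\eta>0$.
\end{lemma}

\begin{proof}
(a) Let $z$ be real. On the support of $\chi$, the matrix $\chi^{1/2}G\chi^{1/2}$ is the inverse of $\diag(d_x/\chi_x)$ plus a Hermitian matrix independent of these $d_x$. By Result \ref{res:wegner}(i), its norm exceeds $\lambda$ with probability at most $C\Tr\chi/\lambda$. The case $\eta>0$ follows, since the square root of the norm is dominated by its Poisson integral.

(b) We have $\Sigma_x=z-A_{xx}+\langle a,G^{(x)}a\rangle$, where $a_y=A_{yx}$ and $G^{(x)}$ is the resolvent with the index $x$ deleted. Also $\E a_y^2\le\sum_uR_{ux}^2R_{uy}^2\le C|x-y|^{-2}$. Let $\chi_y=|x-y|^{-3/4}$, and write $(d_y)_{y\ne x}=\tau\chi+d^\perp$ with $\tau$ independent of $d^\perp$. The density of $\tau$ is bounded, because $\sum\chi_y^2\le C$. For real $z$, the function $\tau\mapsto\langle a,G^{(x)}a\rangle$ is as in Result \ref{res:wegner}(iii), and $\sum m_k=\sum a_y^2/\chi_y$ has bounded mean. This gives the bound for real $z$, and we pass to $\eta>0$ as in (a). The last two claims follow by integrating over $d_x$, which is independent of $\Sigma_x$.
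\end{proof}

Call an interval $B$ \emph{admissible} if $|B|\le\min(\eta^{-3},n/10)$ and, in the symmetric case, its distance from $\{0,n/2\}$ is at least $|B|$. Put $G^B=(H^B-z)^{-1}$.

\begin{lemma}\label{lem:cut}
If $B$ is admissible, then $G=G^B\oplus G^{\rm out}+\mathcal F+\mathcal E$, where $G^{\rm out}$ acts on the indices outside $B$, $\operatorname{rank}\mathcal F\le C\Lambda^2$, $\|\mathcal F\|\le2/\eta$ and $\E\|\mathcal E\|_2^2\le\eta^{20}$.
\end{lemma}

\begin{proof}
Split $B$ into $O(\Lambda)$ intervals, each a single point or no longer than its distance to the complement of $B$. On each of them, expand the two off-diagonal blocks of $R$ by Taylor's formula to order $C\Lambda$ in the inner variable. On the block of $B$, the difference $R_{ux}-1/(\pi(u-x))$ is analytic, and we expand it in the same way. Thus $R=R_0+\mathcal F_0+\mathcal E_0$, where $R_0$ is block diagonal with the block that defines $H^B$, $\operatorname{rank}\mathcal F_0\le C\Lambda^2$ and $\|\mathcal E_0\|_2\le\eta^{13}$. Insert this into \eqref{eq:lattice}, note that $\E\|\diag(d_u)\mathcal E_0\|_2^2\le\|\mathcal E_0\|_2^2$, and use the resolvent identity.
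\end{proof}

Until further notice, $T=T_N$ is Hermitian and $N$ is sufficiently large in terms of $\eta$. The next lemma identifies $\xi$.

\begin{lemma}\label{lem:xi}
As $N\to\infty$, $\E\arg g\to\pi\xi(z)$, locally uniformly in $z$. Moreover $c\le\xi(z)\le1-c$.
\end{lemma}

\begin{proof}
By Wick's formula, $\E\,T^p[0,0]$ is a sum over pairings of normalized lattice point counts in polytopes. It converges to a limit that is at most $(p-1)!!$. The variance is $O(1/N)$, because a pairing that joins two closed walks loses a free index. So $g$ converges in probability to a deterministic function $g_\infty(z)$.

By Cramer's rule, $\det(T-z)^{-1}$ is the product over $k\le N$ of the corner entries of the resolvents of the $k\times k$ sections of $T$. These sections have the law of $\sqrt{k/N}\,T_k$. Taking arguments, we obtain for the Poisson extension of $F$
\[
s\,F(z/\sqrt s)=\frac1\pi\int_0^s\arg g_\infty(z/\sqrt{s'})\,ds',\qquad s>0 .
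\]
Differentiation at $s=1$ gives $\arg g_\infty=\pi\xi$. In particular $0\le\xi\le1$.

For an interval $J\subset(0,\infty)$, Result \ref{res:wegner}(i) gives
\[
\E\Tr T\mathbf 1_J(T)=\sum_u\E\,d_u\langle\phi_u,\mathbf 1_J(T)\phi_u\rangle\le2N|J|/\sqrt{2\pi e}.
\]
So $|E|\rho(E)\le\frac12$, and $0<F(E)\le\xi(E)\le\frac34$ for almost every $E\le0$. Finally, $\xi(-E)=1-\xi(E)$.
\end{proof}

We now bring in the Toeplitz structure. Identify $v\in\mathbb C^N$ with the function $x\mapsto\langle\phi_x,v\rangle$. This maps $\mathbb C^N$ isometrically onto $\mathcal V=\operatorname{span}(1,\omega,\ldots,\omega^{N-1})\subset L^2(\mathbb R/N\mathbb Z)$. Then $T$ is the compression to $\mathcal V$ of multiplication by a real white noise $W$, and its law is invariant under rotations. We extend $G$ by zero to $L^2$. Its kernel $G(x,y)=\langle\phi_x,G\phi_y\rangle$ agrees with $G_{xy}$ at the integers, up to phases. We write $Y(x)$ for $Y(\omega_x)$ when $x$ is a point of this circle, and $v\wedge w=v_1w_2-v_2w_1$.

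\begin{result}(Gohberg--Semencul formula \cite{GS}.)
For nonzero $\omega,\omega'\in\mathbb C$,
\begin{equation}\label{eq:GS}
(1-\omega/\omega')\sum_{j,k}G[j,k]\,\omega^j\omega'^{-k}=\omega'^{-N}\,Y(\omega)\wedge Y(\omega').
\end{equation}
\end{result}

Put $\sn(x)=\sin(\pi x/N)$. By \eqref{eq:GS}, up to a phase in $x$ and a phase in $y$,
\begin{equation}\label{eq:kernel}
G(x,y)=\frac{Y(x)\wedge Y(y)}{2N\sn(x-y)} .
\end{equation}
Rotation invariance and the identity $\eta G^*G=\Im G$ give
\begin{equation}\label{eq:first}
\eta\,\E|Y(x)|^2=2\,\E\sin\arg g\le2 .
\end{equation}

For $|\zeta|<1$ let $f_\zeta=(1-|\zeta|^2)^{1/2}(\bar\zeta^j)_{0\le j<N}$, and let $b=(\omega-\zeta)/(1-\bar\zeta\omega)$. Define
\[
h=\langle f_\zeta,Gf_\zeta\rangle,\qquad\theta=\arg h\in(0,\pi),\qquad\sigma=\sqrt{\det\mathcal N(\zeta)} .
\]
Let $\tilde Y(\zeta)=\bar\zeta^NY(1/\bar\zeta)$, which is antiholomorphic. Consider the Hermitian form on $\mathbb C^2$
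\[
Q_\zeta(v,w)=\eta\int P_\zeta(x)\,(Y(x)\wedge v)\overline{(Y(x)\wedge w)}\,dx,\qquad Q_\zeta(v)=Q_\zeta(v,v).
\]
It is harmonic in $\zeta$ and has determinant $\sigma^2$, so $\sigma^2|v\wedge w|^2\le Q_\zeta(v)Q_\zeta(w)$. From \eqref{eq:GS} and $\Im h=\eta\|Gf_\zeta\|^2=\eta\|G^*f_\zeta\|^2$ we get
\begin{gather}
\langle f_\zeta,Gf_{\zeta'}\rangle=\frac{\sqrt{(1-|\zeta|^2)(1-|\zeta'|^2)}}{1-\zeta\bar\zeta'}\,Y(\zeta)\wedge\tilde Y(\zeta'),\label{eq:packet}\\
\Im h=Q_\zeta(Y(\zeta))=Q_\zeta(\tilde Y(\zeta)),\qquad\text{and hence}\qquad\sigma\le\sin\theta .\label{eq:ward}
\end{gather}
Since $|b(x)-b(y)|^2=4N^2P_\zeta(x)P_\zeta(y)\sn^2(x-y)$, we also have
\begin{equation}\label{eq:comm}
\sigma^2=\frac{\eta^2}2\iint P_\zeta(x)P_\zeta(y)|Y(x)\wedge Y(y)|^2\,dx\,dy=\frac{\eta^2}2\|[b,G]\|_2^2 .
\end{equation}

The following lemma bounds off-diagonal entries of $G$ from below. Put $\ell_0=\eta^{-1}\Lambda^{-6}$.

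\begin{lemma}\label{lem:flip}
Let $x<y$ be integers with $\eta^{-1/2}\le y-x\le3\ell_0$. There is an event $\Omega_{xy}$, not depending on $d_x,d_y$, with $\Prob(\Omega_{xy}^c)\le C\Lambda^{-2}$, on which
\[
\Im G_{xx}\,\Im G_{yy}\le C\Lambda^{20}|G_{xy}|^2 .
\]
\end{lemma}

\begin{proof}
Let $j,k$ range over the indices other than $x,y$. By the Schur complement formula, the matrix $\tilde G_{jk}=G_{jk}-G_{jx}G_{yk}/G_{yx}$ is the inverse of $\diag(d_j)+\tilde A-z$, where $\tilde A_{jk}=A_{jk}-A_{jx}A_{yk}/A_{yx}$. By \eqref{eq:lattice} and partial fractions, the off-diagonal entries of $A$ have the form $(\beta_j-\beta_k)/\sn(j-k)$. Put
\begin{equation}\label{eq:r}
r(u)=\frac{\sn(u-x)}{\sn(u-y)},\qquad\text{so that}\qquad r(u)-r(v)=\frac{\sn(u-v)\sn(x-y)}{\sn(u-y)\sn(v-y)} .
\end{equation}
From this identity and
\[
(\beta_j-\beta_x)(\beta_k-\beta_y)-(\beta_k-\beta_x)(\beta_j-\beta_y)=(\beta_j-\beta_k)(\beta_x-\beta_y)
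\]
we find $r(j)\tilde A_{jk}=r(k)\tilde A_{kj}$. Let $I=(x,y)$ and $\varsigma=\operatorname{sgn}r=1-2\mathbf 1_I$. Then
\[
\tilde H=\varsigma|r|^{1/2}\bigl(\diag(d_j)+\tilde A-E\bigr)|r|^{-1/2}
\]
is real symmetric, and $\tilde G=|r|^{-1/2}(\tilde H-i\eta+2i\eta\mathbf 1_I)^{-1}\varsigma|r|^{1/2}$.

Let $\chi=|r|+|r|^{-1}$ within distance $10\ell_0$ of $x$, and $\chi=0$ elsewhere. Then $|r|^{\pm1}\le\chi+C$, $\chi\ge2\mathbf 1_I$ and $\Tr\chi\le C\ell_0\Lambda$. Let $G_0=(\tilde H-i\eta)^{-1}$. By Lemma \ref{lem:apriori}(a), $\eta\|\chi^{1/2}G_0\chi^{1/2}\|\le\frac12$ with probability at least $1-C\Lambda^{-5/2}$. On this event $G_0$, $G_0\chi^{1/2}$ and $\chi^{1/2}G_0$ have norm at most $1/\eta$, and the Neumann series in $2i\eta\mathbf 1_I$ gives $\|\tilde G\|\le C/\eta$. Since $\|G\|\le1/\eta$,
\[
\Bigl(\sum_j|G_{jx}|^2\Bigr)\Bigl(\sum_k|G_{yk}|^2\Bigr)\le C\eta^{-2}|G_{xy}|^2 .
\]

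It remains to restore the indices $x,y$ in these sums. With probability at least $1-C\Lambda^{-3}$, the rows $x+1$ and $y+1$ of $H-z$ have norm at most $\Lambda^2$, the entries $A_{x+1,x},A_{y+1,y}$ exceed $\Lambda^{-3}$ in modulus, and $|A_{x+1,y}|,|A_{y+1,x}|\le\Lambda^{-4}$. These two rows of the equation $(H-z)G\delta_x=\delta_x$ then give $|G_{xx}|^2+|G_{yx}|^2\le C\Lambda^{10}\sum_j|G_{jx}|^2$. The same holds for $y$. We conclude by $\Im G_{xx}=\eta\|G\delta_x\|^2$.
\end{proof}

\begin{lemma}\label{lem:ell}
At every height $L\ge\ell_0$ we have $\E\log(1/\sigma)\le C\log\Lambda$.
\end{lemma}

\begin{proof}
As $\log\det Q_\zeta$ is superharmonic, we may take $\zeta$ at height $\ell_0$ above $0$. Let $B_1=[0,\ell_0)$, $B_2=[2\ell_0,3\ell_0)$, $\eta_1=\Lambda^{11}\eta$ and $w_x=\Im G_{xx}(E+i\eta_1)$. Split $B_i$ into $\Lambda^2$ equal intervals $B$. By Lemma \ref{lem:cut}, $\sum_{x\in B}w_x$ differs from $\Im\Tr G^B(E+i\eta_1)$ by $O(|B|/\Lambda)$, outside an event of probability $O(\eta)$. These traces are independent. They have mean at least $c|B|$ by Lemma \ref{lem:apriori}(b), and second moment at most $C|B|^2$ by Result \ref{res:wegner}. So $\sum_{x\in B_i}w_x\ge c\ell_0$ with probability at least $1-C\Lambda^{-2}$. Again by Result \ref{res:wegner},
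\[
\E\sum_{x\in B_1,\,y\in B_2}w_xw_y\mathbf 1_{\Omega_{xy}^c}\le C\ell_0^2\Lambda^{-2}+C\ell_0/\eta_1\le C\ell_0^2\Lambda^{-2}.
\]
Since $\Im G_{xx}(z)\ge\Lambda^{-11}w_x$, Lemma \ref{lem:flip} gives $\eta^2\sum_{B_1\times B_2}|G_{xy}|^2\ge\Lambda^{-C}$ with probability at least $1-C\Lambda^{-2}$.

Define $Q^{\rm lat}$ as $Q_\zeta$, with the integral replaced by a sum over the integers. As in \eqref{eq:comm}, the last bound gives $\det Q^{\rm lat}\ge\Lambda^{-C}$. A polynomial of degree $N$ in $\omega$ is reproduced by a de la Vall\'ee Poussin kernel, which is $O((1+|x|)^{-2})$. Hence $Q^{\rm lat}\le CQ_\zeta$, and $\Prob(\sigma<\Lambda^{-C})\le C\Lambda^{-2}$.

Finally, let $f^\infty$ be the unit vector of $L^2$ proportional to $(1-\bar\zeta\omega)^{-1}$. Then $Gf^\infty=Gf_\zeta$ and $\bar bf^\infty\perp\mathcal V$. So \eqref{eq:comm} gives $\sqrt2\,\sigma\ge\eta\|Gf_\zeta\|\ge c\eta/\|(T-\bar z)f_\zeta\|$. As $\E\|Tf_\zeta\|^2\le1$, we have $\E\log^2\sigma\le C\Lambda^2$. The lemma follows from the Cauchy--Schwarz inequality.
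\end{proof}

Let $\Pi_\zeta$ be the projection onto $\mathcal V\ominus f_\zeta$, and $T_\zeta$ the compression of $W$ to this space. Its resolvent is $G'=G-Gf_\zeta f_\zeta^*G/h$. Put $\sigma'=2^{-1/2}\eta\|[b,G']\|_2$. The next lemma says that removing $f_\zeta$ amounts to a slight change of variable in the white noise.

\begin{lemma}\label{lem:diffeo}
Let $\zeta$ have height $L\in[\eta^{-1-\delta},\eta^{-2}]$. Then $|\E\log h-\E\log g|\le C\eta^{\delta/4}$. Moreover $\sigma'$ can be coupled with a copy of $\sigma$ so that $\E|\sigma'-\sigma|\le C\eta^{\delta/4}$.
\end{lemma}

\begin{proof}
We may take $\zeta\in(0,1)$.

\vskip3pt
\noindent\textbf{Step 1.} Let $\mathsf P$ be the projection onto the nonnegative powers of $\omega$. Then $\Pi_\zeta=b\mathsf P\bar b-\omega^N\mathsf P\omega^{-N}+O(\zeta^N)$ in trace norm. For $0\le a\le\zeta$, let $\Phi_a$ be the diffeomorphism of the circle with $\Phi_a(0)=0$ and $\Phi_a'=\frac N{N-1}(1-P_a)$. Let $U_a$ be the unitary $f\mapsto(\Phi_a')^{1/2}f\circ\Phi_a$. With $\Phi=\Phi_\zeta$ we have $(\omega\circ\Phi)^{N-1}=\omega^N/b$. So the unitary $U=b\,(\omega\circ\Phi)^{-1}U_\zeta$ satisfies
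\[
U\Pi_0U^*=b\,\mathsf P'\,\bar b-\omega^N\mathsf P'\omega^{-N},\qquad\mathsf P'=U_\zeta\mathsf PU_\zeta^* .
\]
Now $\partial_aU_a=X_aU_a$, where $X_a=v\partial_x+\frac12v'$ and
\[
v=\frac{\partial_a\Phi_a}{\Phi_a'}=-\frac{\Im\omega}{\pi\bigl(|1-a\omega|^2-(1-a^2)/N\bigr)}=c_a\sum_{m\ge1}\tilde a^{m-1}\Im\omega^m ,
\]
with $|c_a|\le C$ and $1-\tilde a\asymp1-a$. The entry $(j,k)$ of $X_a$ is $\pi i(j+k)\hat v_{j-k}/N$. Hence $[\mathsf P,X_a]$ has rank at most $4$ and norm at most $C/(N(1-a)^2)$. Integration in $a$ gives $\|\mathsf P'-\mathsf P\|_1\le C/L$. So there is a unitary $V$ with $V\Pi_\zeta V^*=U\Pi_0U^*$ and $\|V-1\|_1\le C/L$.

\vskip3pt
\noindent\textbf{Step 2.} If the kernel of a projection $\Pi$ satisfies $\Pi(x,x)\le1$, then $\E\|\Pi Wf\|^2\le\|f\|^2$ for every fixed $f$. This applies to $\Pi_\zeta$ and to $U\Pi_0U^*$. Therefore $T_\zeta$ is unitarily equivalent, through $U^*V$, to $\Pi_0U^*WU\Pi_0+\Delta_1$, where $\E\|\Delta_1\|_1\le C/L$. Moreover $U^*WU=(1+\varrho)W'$, where $W'$ is a white noise and $1+\varrho=(\Phi'\circ\Phi^{-1})^{1/2}$. Since $\int(\Phi'-1)=0$, we have $|\int\varrho|+\int\varrho^2\le C/L$.

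Let $\Delta_2=\Pi_0\varrho W'\Pi_0$, and let $G_\tau$ be the resolvent of $\Pi_0(1+\tau\varrho)W'\Pi_0$ for $0\le\tau\le1$. Then $\Delta_2=\Pi_0w\Pi_0$, where $w$ is the part of $\varrho W'$ with frequencies in $(-N,N)$, and $\E\int w^2\le C/L$. The noise $(1+\tau\varrho)W'$ is one half of a white noise plus an independent term. So $\E\Im G_\tau(x,x)\le C$ by Result \ref{res:wegner}(i). As $w(x)$ is Gaussian and $\Im G_\tau(x,x)\le1/\eta$,
\begin{equation}\label{eq:HS}
\E\|\Delta_2G_\tau\|_2^2\le\eta^{-1}\int\E\bigl[w(x)^2\Im G_\tau(x,x)\bigr]dx\le\frac{C\Lambda}{L\eta}.
\end{equation}

\vskip3pt
\noindent\textbf{Step 3.} By Cramer's rule,
\[
\log h-\log g=\Tr\log(T_\zeta-z)-\Tr\log(T_0-z)+\log\|f_\zeta\|^2 .
\]
The perturbation $\Delta_1$ contributes at most $\|\Delta_1\|_1/\eta$. By rotation invariance, the mean of the first order term in $\Delta_2$ is $N^{-1}(\int\varrho)\,\E\Tr(\Pi_0+zG_0)=O(1/(L\eta))$. The remainder is bounded by \eqref{eq:HS}. This proves the first claim.

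For the second claim we make four replacements in $\eta\|[b,G']\|_2$. Replacing $G'$ by $UG_1U^*$ costs $O(1/(L\eta))$ in mean, and leaves $\eta\|[b\circ\Phi^{-1},G_1]\|_2$. Replacing $b\circ\Phi^{-1}$ by $b$ costs $O(L^{-1/2})$, because $|\Phi(x)-x|\le C$ and $\int|b'|^2\le C/L$. Replacing $G_1$ by $G_0$ costs at most $2\|\Delta_2G_0\|_2$. Finally $G_0=G-Gf_0f_0^*G/g$, where $G$ now corresponds to $W'$. Writing the commutator with $b+1$ in place of $b$, and using \eqref{eq:first}, we see that the rank one term costs at most $C(N^{-1}\int|b+1|^2)^{1/2}$ in mean. This tends to $0$ as $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
\textbf{Step 1. Differential inequalities.} Let $\mathsf D=(1-|\zeta|^2)\partial_\zeta$ and $\mathcal L=(1-|\zeta|^2)^2\partial_\zeta\partial_{\bar\zeta}$. In this step $Q,Y,\tilde Y$ without an argument are evaluated at $\zeta$. Since $\mathsf DP_\zeta=\bar bP_\zeta$, the form $\mathsf DQ$ is obtained by inserting $\bar b$ in the integral that defines $Q$. Let $\epsilon\le1$ be its norm relative to $Q$. Write $\mathsf DY=\alpha Y+w$ with $Q(w,Y)=0$, and put $\kappa^2=Q(w)/Q(Y)$.

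As $Q$ is harmonic, $\mathcal L\log\det Q\le-\epsilon^2$. Next, $\Im h=(1-|\zeta|^2)\|\mathsf f_\zeta\|^2$, where the function $\mathsf f_\zeta(x)=\sqrt{\eta/N}\,(Y(x)\wedge Y)/(1-\zeta\bar\omega_x)$ is holomorphic in $\zeta$. Therefore
\begin{align*}
1+\mathcal L\log\Im h&=\frac{\operatorname{dist}(\mathsf D\mathsf f_\zeta,\mathbb C\mathsf f_\zeta)^2}{\|\mathsf f_\zeta\|^2}
=\min_{v\in w+\mathbb CY}\frac{Q(Y)+Q(v)+2\Re(\mathsf DQ)(Y,v)}{Q(Y)}\\
&\ge1+\tfrac12\kappa^2-2\epsilon^2 .
\end{align*}
So $\Psi=\log\Im h-6\log\sigma$ satisfies
\begin{equation}\label{eq:sub}
\mathcal L\Psi\ge\tfrac12(\kappa^2+\epsilon^2).
\end{equation}
From $h=Y\wedge\tilde Y$ and \eqref{eq:ward} we get $\mathsf Dh=\alpha h+w\wedge\tilde Y$ and $\mathsf D\Im h=\alpha\Im h+(\mathsf DQ)(Y,Y)$. Since $h/\Im h=\cot\theta+i$, this gives $|\mathsf D\cot\theta|\le(\kappa+\epsilon)/\sigma$. Also $|\mathsf D\log\sigma|\le\epsilon$ and $|\sigma\cot\theta|\le1$. Hence
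\begin{equation}\label{eq:grad}
|\mathsf D(\sigma\cot\theta)|\le\kappa+2\epsilon .
\end{equation}

Put $a(x)=Y(x)\wedge Y$ and $\tilde a(x)=Y(x)\wedge\tilde Y$. Then $h\,Y(x)\wedge Y(y)=a(x)\tilde a(y)-\tilde a(x)a(y)$. Using this, \eqref{eq:GS} and
\[
1-b(x)\bar b(y)=\frac{(1-|\zeta|^2)(1-\omega_x\bar\omega_y)}{(1-\bar\zeta\omega_x)(1-\zeta\bar\omega_y)},
\]
we find that $G'$ has the form \eqref{eq:kernel}, with $h^{-1/2}(a,b\tilde a)$ in place of $Y(\cdot)$. So, as in \eqref{eq:comm},
\begin{equation}\label{eq:iso}
\sigma'^2=|h|^{-2}\bigl((\Im h)^2-|(\mathsf DQ)(Y,\tilde Y)|^2\bigr)\ge(1-\epsilon^2)\sin^2\theta .
\end{equation}

\vskip3pt
\noindent\textbf{Step 2. A good scale.} Let $\psi(L)$ be the mean of $\kappa^2+\epsilon^2$ at height $L$, and let $L_0=\eta^{-1-\delta/2}$. By \eqref{eq:ward}, $\Psi(0)\ge\log|g|$ and $\Psi\le\log|h|+6\log(1/\sigma)$. Green's formula, \eqref{eq:sub}, and Lemmas \ref{lem:ell} and \ref{lem:diffeo} give
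\[
\int_{2L_0}^{\eta^{-2}}\psi(L)\frac{dL}L\le C\,\E\bigl[\Psi(\omega_{iL_0})-\Psi(0)\bigr]\le C\log\Lambda .
\]
By averaging over $\log L$, we can choose $L\in[2L_0,\eta^{-1-\delta}]$ such that
\begin{equation}\label{eq:good}
\psi(L)+\int_L^{\Lambda^5L}\psi(L')\frac{dL'}{L'}\le\frac{C\log^2\Lambda}\Lambda .
\end{equation}

We claim that $\sigma/\sin\theta\to1$ in probability at height $L$. Let $\varphi(s)=\log(s+s_0)$, where $s_0=\exp(-\log^2\Lambda)$. Lemma \ref{lem:diffeo} gives $\E\varphi(\sigma')-\E\varphi(\sigma)\to0$. By \eqref{eq:iso}, $\varphi(\sin\theta)\le\varphi(\sigma')+C\epsilon^2\log^2\Lambda$. So the nonnegative variable $\varphi(\sin\theta)-\varphi(\sigma)$ has mean $o(1)$. Since $\Prob(\sigma\le s_0)\to0$ by Lemma \ref{lem:ell}, the claim follows.

\vskip3pt
\noindent\textbf{Step 3. The angle $\theta$ is deterministic.} Let $\zeta_*$ be at height $\Lambda^5L$ above $0$, and define $\theta_*\in[0,\pi]$ by $\cos\theta_*=(\sigma\cot\theta)(\zeta_*)$. Let $B$ be one of the two intervals of length $10\Lambda^4L$ adjacent to $0$. In its middle tenth take $m=\Lambda^3$ integers $x_j$ with spacing $\Lambda L$. Let $\zeta_j$ be at height $L$ above $x_j$.

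By \eqref{eq:good}, the integral of $\kappa+\epsilon$ with respect to hyperbolic length, along the segment from $x_j+iL$ to $i\Lambda^5L$, has mean $o(1)$. By \eqref{eq:grad} and Step 2, each $j$ therefore satisfies the following with probability $1-o(1)$:
\[
\tfrac12Q_{\zeta_*}\le Q_{\zeta_j}\le2Q_{\zeta_*},\quad\sigma(\zeta_j)\ge\tfrac12\sin\theta(\zeta_j),\quad\theta(\zeta_j)=\theta_*+o(1),\quad|h(\zeta_j)|\ge\eta^2 .
\]
The last bound comes from $\Im h\ge c\eta/\|(T-\bar z)f_\zeta\|^2$. Call such $j$ good, and let $\mathcal G_{jk}=\langle f_{\zeta_j},Gf_{\zeta_k}\rangle$. For good $j\ne k$, \eqref{eq:packet} and \eqref{eq:ward} give
\[
|\mathcal G_{jk}|\le\frac{C\,|h(\zeta_j)h(\zeta_k)|^{1/2}}{\Lambda|j-k|}.
\]
So every $v\in\mathbb C^m$ supported on the good indices satisfies
\begin{equation}\label{eq:sector}
\langle v,\mathcal Gv\rangle=\bigl(e^{i\theta_*}+o(1)\bigr)\sum_j|v_j|^2|h(\zeta_j)| .
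\end{equation}

Let $\mathcal G^B_{jk}=\langle\mathbf 1_Bf_{\zeta_j},G^B\mathbf 1_Bf_{\zeta_k}\rangle$, computed in the lattice basis. By Taylor expansion in $x_j$, the vectors $\mathbf 1_{B^c}f_{\zeta_j}$ lie within $\eta^{10}$ of a space of dimension $C\Lambda$. Together with Lemma \ref{lem:cut}, this shows that with high probability $\mathcal G-\mathcal G^B$ is a matrix of rank at most $C\Lambda^2$ plus one of norm at most $\eta^5$. Thus \eqref{eq:sector} holds for $\mathcal G^B$ on a subspace of dimension $(1-o(1))m$. Any two subspaces of dimension greater than $m/2$ intersect nontrivially. Hence
\[
\theta_B=\max_{\dim\mathcal U>m/2}\ \min_{0\ne v\in\mathcal U}\arg\langle v,\mathcal G^Bv\rangle
\]
equals $\theta_*+o(1)$ in probability. The two choices of $B$ give independent variables $\theta_B$. So $\theta_*$, and with it $\theta(\zeta_1)$, is within $o(1)$ of a constant in probability. By Lemmas \ref{lem:diffeo} and \ref{lem:xi}, this constant is $\pi\xi(z)+o(1)$.

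\vskip3pt
\noindent\textbf{Step 4. Conclusion.} At height $L$ we now have $\sigma=\sin\pi\xi(z)+o(1)$ in probability. On the other hand $\frac12\Tr\mathcal N\ge\sigma$, and $\frac12\E\Tr\mathcal N\le\sin\pi\xi(z)+o(1)$ by \eqref{eq:first} and Jensen's inequality. So both eigenvalues of $\mathcal N$ equal $\sin\pi\xi(z)+o(1)$ in $L^1$. Since $\mathcal N$ is harmonic, the same holds at all greater heights. This proves Theorem \ref{thm:local}.
\end{proof}

\section{Proof of Theorem \ref{thm:res}}\label{sec:res}

Put $M_z(x)=\|G\delta_x\|^2=\Im G_{xx}/\eta$, and define $M^B_z(x)$ in the same way from $G^B$. We write $X\approx X'$ if $\Lambda^{-1}\log(X/X')\to0$ in probability. We first show that $M_z$ is a local quantity. This lemma applies to both ensembles and to every size.

\begin{lemma}\label{lem:loc}
Let $B$ be admissible with $|B|\ge\Lambda^3/\eta$, and let $x$ be uniform in $B$. Then $M_z(x)\approx M_z^B(x)$.
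\end{lemma}

\begin{proof}
By Lemma \ref{lem:cut}, $\eta\,\E\|(G-G^B)\delta_x\|^2\le C/\Lambda$. As a function of $d_x$, the quantity $\eta M_z(x)/\pi$ is the Cauchy density with centre $\Re\Sigma_x$ and width $\Im\Sigma_x$. The same holds for $M^B_z$ and $\Sigma^B_x$. Suppose that $|\Sigma_x|,|\Sigma_x^B|\le\lambda$ and that the widths differ by a factor of at least $2$. Integrating near the peak of the narrower density, we see that the mean over $d_x$ of $\eta(\sqrt{M_z}-\sqrt{M_z^B})^2$ is at least $c(\lambda)>0$. So this event has probability $o(1)$ for each $\lambda$. Now use Lemma \ref{lem:apriori}(b) and $\eta M_z(x)=|G_{xx}|^2\Im\Sigma_x$.
\end{proof}

We return to the Hermitian matrix of very large size $N$. Let $\eta^{-1}\le\ell\le\eta^{-2}$. Let $x,y$ be independent uniform integers in $[0,\ell)$, independent of $W$, and put $\Gamma=Y(x)\wedge Y(y)$. We discard the negligible event $x=y$.

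\begin{lemma}\label{lem:factor}
$|Y(x)|^2\approx M_z(x)$ and $|\Gamma|\approx|Y(x)|\,|Y(y)|$.
\end{lemma}

\begin{proof}
Let $\varphi$ be a fixed function with $\int|\varphi|\le C$ and total variation at most $C\eta^{1+2\delta}$. Its Poisson smoothing at height $\eta^{-1-\delta}$ differs from it by $o(1)$ in $L^1$. So Theorem \ref{thm:local} and \eqref{eq:first} give
\begin{equation}\label{eq:test}
\E\Bigl\|\int\varphi\,\eta YY^*-\sin(\pi\xi(z))I_2\int\varphi\Bigr\|\to0 .
\end{equation}
Apply this to the normalized indicator of $[x+L,x+2L]$, with $L=\eta^{-1-2\delta}$. By \eqref{eq:kernel} and Lemma \ref{lem:xi}, with high probability
\[
M_z(x)\ge cL^{-2}\int_{x+L}^{x+2L}|Y(u)\wedge Y(x)|^2\,du\ge c\eta^{2\delta}|Y(x)|^2 .
\]
Split $[0,\ell)$ into blocks of length between $\ell_0$ and $2\ell_0$, and let $x'$ be uniform in the block of $x$. By Lemma \ref{lem:flip} and \eqref{eq:kernel}, with high probability
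\[
\Lambda^{-C}M_z(x)M_z(x')\le|Y(x)\wedge Y(x')|^2\le|Y(x)|^2|Y(x')|^2 .
\]
As $\delta$ is arbitrary, these bounds prove the first claim, and also the second with $x'$ in place of $y$.

For unit vectors, $|v\wedge w|^2=\frac12\|vv^*-ww^*\|_2^2$. So $\log(\eta+|v\wedge w|^2)$ is a conditionally negative definite kernel, and its energy is a concave function of a probability measure. Apply this to the directions $Y/|Y|$. The mean of the kernel for the pair $(x,y)$ is at least its mean for the pair $(x,x')$, which is $-o(\Lambda)$. The kernel is at most $\log2$, so the second claim follows.
\end{proof}

Now we come to the averaging identity. Assume $x<y$ and let $I=(x,y)$. The function $q(u)=\sn(u-x)\sn(u-y)$ is negative on $I$ and positive outside $\bar I$. For $t_1,t_2\in\mathbb C$ put $\mathbf t=t_1\mathbf 1_I+t_2\mathbf 1_{I^c}$. Let $\mathcal D(t_1,t_2)$ be the determinant of the compression of $W-E-\mathbf t$ to $\mathcal V$, and let $G^{\mathbf t}$ be the inverse of this compression. Let $\mathcal D_q(t_1,t_2)$ be the determinant of the compression of $q\,(W-E-\mathbf t)$ to $\mathcal V'=\operatorname{span}(1,\ldots,\omega^{N-2})$.

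The functions in $\mathcal V$ that vanish at $y$ form the space $(\omega-\omega_y)\mathcal V'$, and $\overline{(\omega-\omega_x)}(\omega-\omega_y)$ is a constant multiple of $q$. So Cramer's rule gives $|G^{\mathbf t}(y,x)|=c_0|\mathcal D_q/\mathcal D|$, where $c_0$ depends only on $N,x,y$. Define
\[
\mathcal Q_z(W)=\log\Bigl|\frac{c_0\,\mathcal D_q(-i\eta,i\eta)}{\mathcal D(i\eta,i\eta)}\Bigr| .
\]

\begin{lemma}\label{lem:identity}
\emph{(a)} Let $0\le\eta'<\eta$, and let $t_1,t_2$ be independent centred Cauchy variables of width $\eta-\eta'$. Then $\mathcal Q_z(W)=\E_{\mathbf t}\,\mathcal Q_{E+i\eta'}(W-\mathbf t)$.

\emph{(b)} $\mathcal Q_z=\log|G(x,y)|+\frac12\log\det(1+K^*K)$, where $K:L^2(I)\to L^2(I^c)$ has the kernel
\[
K(u,v)=2\eta\Bigl|\frac{r(u)}{r(v)}\Bigr|^{1/2}\tilde G(u,v),\qquad\tilde G(u,v)=G(u,v)-\frac{G(u,x)G(y,v)}{G(y,x)},
\]
and $r$ is as in \eqref{eq:r}.

\emph{(c)} For real $t_1,t_2$ and every $p$, the $L^p$ norm of $\mathcal Q_z(W-\mathbf t)$ is at most $C_p(\Lambda+\log(1+|t_1|+|t_2|))$.
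\end{lemma}

\begin{proof}
(a) A matrix with definite imaginary part is invertible. So the polynomial $\mathcal D$ has no zeros with $\Im t_1,\Im t_2>0$, and $\mathcal D_q$ has none with $\Im t_1<0<\Im t_2$. Apply the Poisson formula to $\log|\mathcal D|$ and $\log|\mathcal D_q|$, one variable at a time.

(b) Let $\mathsf A$ be the compression of $q(W-z)$ to $\mathcal V'$. Let $J_-:\mathcal V'\to L^2(I)$ and $J_+:\mathcal V'\to L^2(I^c)$ be multiplication by $|q|^{1/2}$. Then
\[
\frac{\mathcal D_q(-i\eta,i\eta)}{\mathcal D_q(i\eta,i\eta)}=\det\mathsf S,\qquad\mathsf S=1-2i\eta J_-\mathsf A^{-1}J_-^* .
\]
Since $\mathsf A-\mathsf A^*=-2i\eta(J_+^*J_+-J_-^*J_-)$, we have $\mathsf S^*\mathsf S=1+K^*K$ with $K=2\eta J_+\mathsf A^{-1}J_-^*$. The kernel $\tilde G$ inverts $W-z$ between the functions vanishing at $y$ and those vanishing at $x$. So, up to phases in $u$ and in $v$, it equals $\sn(u-y)\mathsf A^{-1}(u,v)\sn(v-x)$. This gives the stated kernel.

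(c) By (a) with $\eta'=0$, Jensen's inequality and Lemma \ref{lem:apriori}(a), we have $\E\exp(\mathcal Q_z/2)\le C$. For the lower bound let $\mu=\min(1,|G(x,x)|,|G(y,y)|)$, and suppose $|G(x,y)|\le\eta\mu^2/8$. The kernel of $G$ is bounded by $1/\eta$ and, by Bernstein's inequality, is $2\pi/\eta$-Lipschitz in each variable. So $|G(x,y)\tilde G(u,v)|\ge\mu^2/8$ when $|u-x|,|v-y|\le c\eta\mu$. As $\det(1+K^*K)\ge1+\|K\|_2^2$, in all cases $\mathcal Q_z\ge C\log(\eta\mu)$. Finally, $|G(x,x)|\ge\eta/\|(T-\bar z)\phi_x\|^2$. The shift by $\mathbf t$ changes this norm by at most $|t_1|+|t_2|$.
\end{proof}

The exponent in \eqref{eq:D} comes from evaluating this determinant.

\begin{proposition}\label{pro:det}
In probability,
\[
\mathcal Q_z=\tfrac12\log\bigl(M_z(x)M_z(y)\bigr)-\log\ell+2\xi(z)\bigl(1-\xi(z)\bigr)\log(\ell\eta)+o(\Lambda).
\]
\end{proposition}

\begin{proof}
Let $S=\log(\ell\eta)$, $\xi=\xi(z)$ and $\mathsf F(K)=\log\det(1+K^*K)$. By \eqref{eq:kernel} and Lemmas \ref{lem:factor} and \ref{lem:identity}(b), we have to show that
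\begin{equation}\label{eq:goal}
\mathsf F(K)=4\xi(1-\xi)S+o(\Lambda).
\end{equation}
We may assume $y-x\ge\ell/\Lambda$.

Put $a_x(u)=Y(u)\wedge Y(x)$ and $a_y(u)=Y(u)\wedge Y(y)$. Then $\Gamma\,Y(u)\wedge Y(v)=a_x(u)a_y(v)-a_y(u)a_x(v)$. By \eqref{eq:kernel} and \eqref{eq:r}, up to phases,
\[
\tilde G(u,v)=\frac1{2N\Gamma\sn(u-v)}\Bigl(\frac{r(v)}{r(u)}a_x(u)a_y(v)-a_y(u)a_x(v)\Bigr).
\]
Use the coordinates $r(u)=e^s$ on $I^c$ and $r(v)=-e^{s'}$ on $I$. By \eqref{eq:r},
\[
\frac\pi{N|\sn(u-v)|}=\frac{|r'(u)r'(v)|^{1/2}}{|r(u)-r(v)|}.
\]
With $\vartheta(s)=1/(1+e^{-s})$, it follows that $K$ has the singular values of the kernel
\begin{align}
K(s,s')&=\frac\eta{\pi\Gamma}\bigl(\vartheta(s'-s)a_x(u)a_y(v)+\vartheta(s-s')a_y(u)a_x(v)\bigr)\label{eq:K1}\\
&=\frac\eta{2\pi}\tanh\Bigl(\frac{s'-s}2\Bigr)Y(u)\wedge Y(v)+\frac\eta{2\pi\Gamma}\bigl(a_x(u)a_y(v)+a_y(u)a_x(v)\bigr)\label{eq:K2}
\end{align}
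on $L^2(\mathbb R)$. We write $S_k=S+k\delta\Lambda$.

\vskip3pt
\noindent\textbf{Step 1. Restriction to $|s|,|s'|\le S_2$.} Let $\alpha(s)$ be the sum of $\eta|a_x|^2/|Y(x)|^2$ over the two points where $|r|=e^s$. Define $\beta(s)$ in the same way from $a_y$ and $Y(y)$. By \eqref{eq:first}, $\E\alpha,\E\beta\le4$. By \eqref{eq:kernel} and Lemma \ref{lem:factor},
\begin{equation}\label{eq:ab}
\int\alpha e^{-s}ds\le Ce^S\frac{M_z(x)}{|Y(x)|^2}\le e^{S+o(\Lambda)},\qquad\int\beta e^{s}ds\le e^{S+o(\Lambda)} .
\end{equation}
Splitting the integrals at $\mp S$, we deduce that $\int\alpha e^{-s/\Lambda}$ and $\int\beta e^{s/\Lambda}$ are at most $e^{o(\Lambda)}$.

By Lemma \ref{lem:factor}, the squared modulus of the first term in \eqref{eq:K1} is at most $e^{o(\Lambda)}\vartheta(s'-s)^2\alpha(s)\beta(s')$. Also $\vartheta(s'-s)\le e^{(s'-s)/\Lambda}$. By \eqref{eq:ab}, the integral over the region where $s<-S_1$ or $s'>S_1$ is at most $\eta^{\delta-o(1)}$. On the rest of the complement of $[-S_2,S_2]^2$ we have $\vartheta(s'-s)\le\eta^\delta$, which gives the same bound. The second term in \eqref{eq:K1} is symmetric to the first. Deleting rows or columns lowers $\mathsf F$ by at most their squared Hilbert--Schmidt norm. So the restriction changes $\mathsf F$ by $o(1)$.

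\vskip3pt
\noindent\textbf{Step 2. Cutting into windows.} If $\Delta$ has singular values $s_j$, then
\begin{equation}\label{eq:shear}
|\mathsf F(K+\Delta)-\mathsf F(K)|\le2\sum_j\log(1+s_j).
\end{equation}
Indeed, $e^{\mathsf F(K)/2}$ is the volume factor of the map $f\mapsto(f,Kf)$. The singular values of the shear $(f,f')\mapsto(f,f'+\Delta f)$ that exceed $1$ are bounded by the numbers $1+s_j$.

On $[-S_2,S_2]$, the last term of \eqref{eq:K2} has rank two and norm at most $e^{o(\Lambda)}$. So we may drop it. Fix a large $J$, increase $S_2$ to a multiple of $J$, and bisect $[-S_2,S_2]$ repeatedly at multiples of $J$ until all windows have length $J$. When an interval of length $J'$ is bisected, we delete the two off-diagonal blocks. On these blocks
\[
\Bigl|\tanh\frac{s'-s}2\Bigr|=1-\frac{e^{-|s'-s|/2}}{\cosh((s'-s)/2)} .
\]
By \eqref{eq:first}, the constant gives an operator of rank two with mean norm at most $CJ'$. The second term gives an operator with mean trace norm at most $C$, because the exponential factorizes and $1/\cosh$ has an integrable Fourier transform. By \eqref{eq:shear}, the bisection costs at most $C\log J'$ in mean. All the bisections together cost at most $C\Lambda J^{-1}\log J$.

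\vskip3pt
\noindent\textbf{Step 3. A single window.} On a window the scalar kernel is smooth. So $\mathsf F$ is at most $C_J$ times the total mass of the measures $\eta|Y(u)|^2ds$ and $\eta|Y(v)|^2ds'$. Hence the windows not contained in $\{|s|\le S_{-3}\}$ contribute at most $C_J\delta\Lambda$ in mean.

The other windows lie at distance at least $\eta^{-1-2\delta}$ from $x$ and $y$. Let $\sigma_0=\sin\pi\xi$. By \eqref{eq:test}, on each such window the matrix measures $\eta YY^*ds$ and $\eta YY^*ds'$ converge to $\sigma_0I_2$ times Lebesgue measure, in $L^1$ on every subinterval. The Fredholm series shows that $\mathsf F$ is a weakly continuous function of these two measures. So $\mathsf F=2\mathsf F(k_J)+o(1)$ in $L^1$, where $k_J$ is the kernel $\frac{\sigma_0}{2\pi}\tanh\frac{s'-s}2$ on $[0,J]$.

Add to $k_J$ the kernel $\frac{\sigma_0}{2\pi}\sum_{m\ne0}(-1)^m\bigl(\tanh\frac{s'-s+mJ}2-\operatorname{sgn}m\bigr)$, which has bounded trace norm as in Step 2. The sum is an antiperiodic convolution. The Fourier transform of $\tanh(s/2)$ is $-2\pi i/\sinh\pi\tau$. So its singular values are $\sigma_0/|\sinh\pi\tau|$ with $\tau\in\frac\pi J(2\mathbb Z+1)$. As $J\to\infty$,
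\[
\frac{2\mathsf F(k_J)}J\to\frac1\pi\int_{\mathbb R}\log\Bigl(1+\frac{\sin^2\pi\xi}{\sinh^2\pi\tau}\Bigr)d\tau=2\xi(1-\xi).
\]
To check the last equality, note that both sides vanish at $\xi=0$, and that the $\xi$-derivative of the integral is $\sin2\pi\xi\int_{\mathbb R}(\cosh\tau-\cos2\pi\xi)^{-1}d\tau=2\pi(1-2\xi)$.

The total length of these windows is $2S+O(\delta\Lambda)$. Letting $\eta\to0$, then $\delta\to0$, and then $J\to\infty$, we obtain \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:res}]
\textbf{Step 1.} We first show that $M_z(0)\approx\eta^{-D(E)}$ for the Hermitian matrix of very large size. Fix an integer $m$, let $z_j=E+i\eta_j$ with $\eta_j=\eta^{j/m}$, and put
\[
X_j(x)=\Lambda^{-1}\log M_{z_j}(x)-D(E)j/m,\qquad\Delta_j=X_{j+1}-X_j .
\]
By the spectral theorem $|\Delta_j|\le2/m$. Since $\|(T-\bar z_j)\phi_x\|^{-2}\le M_{z_j}(x)\le\eta_j^{-2}$, the $X_j$ are bounded in every $L^p$, and $\E X_2^2\le C/m^2+o(1)$.

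Fix $2\le j<m$ and let $\ell=1/\eta_{j+1}\le\eta_j^{-3/2}$. Let $x_1,x_2,x_3$ be independent uniform integers in $[0,\ell)$, and let $x,y$ be any two of them. Let $t_1,t_2$ be independent Cauchy variables of width $\eta_j-\eta_{j+1}$. Lemma \ref{lem:identity}(a) gives
\begin{equation}\label{eq:mart}
\E\bigl[\mathcal Q_{z_j}(W)\,X_j(x_1)\bigr]=\E\bigl[\mathcal Q_{z_{j+1}}(W-\mathbf t)\,X_j(x_1)\bigr].
\end{equation}
We remove $\mathbf t$ from the right side by the following observations.
\begin{enumerate}
\item[(i)] By the resolvent identity, computing $X_j(x_1)$ from $W-\mathbf t$ changes it by at most $2\Lambda^{-1}\log(1+(|t_1|+|t_2|)/\eta_j)$, which tends to $0$ in every $L^p$.
\item[(ii)] By the Cameron--Martin formula, the laws of $W-\mathbf t$ and $W-t_2$ are $o(1)$ apart in total variation, because $\eta_j^2\ell\to0$. So Proposition \ref{pro:det}, at energy $E+t_2$, applies to $\mathcal Q_{z_{j+1}}(W-\mathbf t)$.
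\item[(iii)] By Lemma \ref{lem:loc}, the variables $X_j(x_1)$, $X_{j+1}(x)$ and $X_{j+1}(y)$ are, up to $o(1)$, functions of matrices $H^B$ that involve $O(\Lambda^3\ell)$ indices. Shifting that many Gaussian variables by $t_2$ costs $o(1)$ in total variation. So their joint law is asymptotically the same under $W-t_2$ as under $W$.
\end{enumerate}
Now apply Proposition \ref{pro:det} to both sides of \eqref{eq:mart}. Lemma \ref{lem:identity}(c) provides uniform integrability. Since $\log(\ell\eta_j)=\Lambda/m$, $\log(\ell\eta_{j+1})=0$ and $\xi(z_j)\to\xi(E)$, we obtain
\[
\E\bigl[(\Delta_j(x)+\Delta_j(y))X_j(x_1)\bigr]\to0 .
\]
Add this relation for the pairs $(x_1,x_2)$ and $(x_1,x_3)$, and subtract it for $(x_2,x_3)$. This gives $\E[\Delta_j(x_1)X_j(x_1)]\to0$. By rotation invariance,
\[
\E X_m^2=\E X_2^2+\sum_{j=2}^{m-1}\E\Delta_j^2+o(1)\le C/m+o(1).
\]
The variable $X_m=\Lambda^{-1}\log M_z-D(E)$ does not depend on $m$, so it tends to $0$.

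\vskip3pt
\noindent\textbf{Step 2.} Now let $H$ be the Hermitian $T_n$, or one of the two lattice matrices of the symmetric $T_n$. Let $\eta=n^{-a}$ with $a<1$. All but $o(n)$ indices can be covered by disjoint admissible intervals of length $\Lambda^3/\eta$. The matrices $H^B$ have the same law as for the matrix of Step 1. So two applications of Lemma \ref{lem:loc} give $M_z(x)\approx n^{aD(E)}$ for a uniform index $x$.

For $0\le\eta'\le\eta$ we have
\[
M_z(x)\le M_{E+i\eta'}(x)\le\bigl(1+\eta^2\|(H-E)^{-1}\|^2\bigr)M_z(x),
\]
and $\|(H-E)^{-1}\|/n$ is tight by Lemma \ref{lem:apriori}(a). Letting $a\to1$, we get
\begin{equation}\label{eq:real}
\frac{\log M_{E+i\eta'}(x)}{\log n}\to D(E)\quad\text{in probability, for }\eta'=1/n\text{ and }\eta'=0 .
\end{equation}
In the symmetric case $\|(T_n-z)^{-1}\phi_x\|^2$ is the average of $M_z$ over the two lattice matrices. This proves Theorem \ref{thm:res}.
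\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Brownian scaling we may take $t=1$. The spectrum is almost surely simple, since a tridiagonal Toeplitz matrix with nonzero off-diagonal entries has simple spectrum. So the eigenvectors of $T_n$ correspond to the eigenvectors $\psi_k$ of its lattice matrices. In the Hermitian case $p_k(x)=\psi_k(x)^2$. In the symmetric case $p_k(x)=p_k(n-x)=\frac12\psi_k(x)^2$ for $0<x<n/2$, and the remaining frequencies contribute $O(1/n)$ to \eqref{eq:main}.

Fix $x$ and all the variables except $d_x$, and regard $\Sigma_x$ as a function of the real energy $E$. The eigenvalues with $\psi_k(x)\ne0$ are the solutions of $\Sigma_x(E)=d_x$. At such a solution $\psi_k(x)^2=1/\Sigma_x'(E)$. The density of $d_x$ is at most $1$, so the change of variable $d_x=\Sigma_x(E)$ gives, for every measurable $\varphi\ge0$,
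\begin{equation}\label{eq:KR}
\E\sum_k\psi_k(x)^2\,\varphi\bigl(\lambda_k,\psi_k(x)^{-2}\bigr)\le\int\E\,\varphi\bigl(E,\Sigma_x'(E)\bigr)\,dE .
\end{equation}
Now $\Sigma_x'(E)=M_E(x)/G_{xx}(E)^2$. By \eqref{eq:real} and Lemma \ref{lem:apriori}(b), for almost every $E$ and a uniform index $x$, we have $\log\Sigma_x'(E)/\log n\to D(E)$ in probability. Take
\[
\varphi(E,s)=\mathbf 1\bigl\{|E|\le E_0,\ |\log s/\log n-D(E)|>\varepsilon/2\bigr\},
\]
and average \eqref{eq:KR} over $x$. The right side tends to $0$ by dominated convergence. The expected fraction of eigenvalues outside $[-E_0,E_0]$ is at most $C/E_0^2$. Letting $E_0\to\infty$ proves \eqref{eq:main}.

The frequencies with $p_k(x)<n^{-2}$ contribute $O(n^{-1}\log n)$ to $S_k$. For all the others, $\log(1/p_k(x))/\log n\le2$. So the statement about the entropies follows from \eqref{eq:main}.
\end{proof}

\end{document}
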